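# Robust Linear Regression: The Exact Price of a Unified Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an $\epsilon$-fraction of a sample from a certifiably $k$-hypercontractive distribution is corrupted. Bakshi and Prasad recover the least-squares hyperplane in polynomial time with error $\epsilon^{1-2/k}$, and with error $\epsilon^{1-1/k}$ when the noise and covariates have negatively correlated moments. They ask for a unified route to optimal rates in all regression models. We show that no single estimator provides one.

The obstruction is the usual linear model $\mathbb E[y\mid x]=\langle x,\Theta\rangle$, whose minimax rate we show is also $\epsilon^{1-1/k}$. Every estimator that attains the Bakshi–Prasad rate under negatively correlated moments has error $\Omega(\epsilon^{(1-1/k)^2})$ on *uncorrupted* samples from some linear model. This holds for any sample size and running time.

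The exponent is exact. We give a polynomial-time estimator that keeps both Bakshi–Prasad guarantees and improves the rate in the linear model to $\epsilon^{(1-1/k)^2}$. The same exponent is also a computational barrier for the linear model alone. Our algorithm uses about $d^{k/2}$ samples, while efficient statistical query algorithms need nearly $d^{k/2+1}$ to do better, and superpolynomially many to reach the minimax rate. This barrier disappears if the adversary can only add points.

## 1 Introduction

A regression estimator is usually chosen before anyone knows how the noise relates to the covariates. On clean data, least squares is consistent whether the noise is independent of the covariates, has conditional mean zero, or is arbitrary. With adversarial outliers [Hub64] consistency is lost, and the achievable error depends on the noise model.

For certifiably hypercontractive data, Klivans, Kothari and Meka [KKM18] gave a polynomial-time estimator with dimension-free error. Bakshi and Prasad [BP21] and Zhu, Jiao and Steinhardt [ZJS20] reached the optimal rate $\epsilon^{1-2/k}$ for arbitrary noise. Bakshi and Prasad also introduced *negatively correlated moments* (NCM), a polynomial relaxation of independence, under which the rate improves to $\epsilon^{1-1/k}$. Their motivating question is whether one approach can deliver optimal rates efficiently for every linear regression model.

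The linear model $\mathbb E[y\mid x]=\langle x,\Theta\rangle$ is a second relaxation of independent noise, and it is incomparable with the first. It allows the noise to be large exactly where the covariates are large. NCM forbids this, but allows a nonlinear regression function. We study the following question.

> *Can one estimator be optimal both under negatively correlated moments and in the linear model? If not, how much must it lose?*

### 1.1 Our Results

Let $\mathcal D$ be a distribution over $\mathbb R^d\times\mathbb R$ with $\Sigma=\mathbb E[xx^\top]\succ0$. Let $\Theta$ be its least-squares hyperplane, $\omega=y-\langle x,\Theta\rangle$ its noise, and $\sigma^2=\mathbb E[\omega^2]>0$. Write $\bar x=\Sigma^{-1/2}x$ and $\bar\omega=\omega/\sigma$. The *error* of an estimate is
$$\mathrm{dist}_{\mathcal D}(\hat\Theta)=\|\Sigma^{1/2}(\hat\Theta-\Theta)\|/\sigma .$$
The least-squares loss of $\hat\Theta$ equals $(1+\mathrm{dist}_{\mathcal D}(\hat\Theta)^2)\sigma^2$, so every exponent below doubles for the excess loss.

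**Model 1.1 (Corruption).** We draw $n$ independent samples from $\mathcal D$. A *strong* adversary inspects them and replaces any $\lfloor\epsilon n\rfloor$ of them. An *additive* adversary inspects them but may replace only the last $\lfloor\epsilon n\rfloor$, so in effect it adds points to a clean sample. The estimator knows $\epsilon$ and receives the points in random order.

Fix an even $k\ge4$ and a constant $L$, both known to the estimator. A random vector $z$ is *certifiably bounded* if $L\|v\|^k-\mathbb E\langle z,v\rangle^k$ is a sum of squares in $v$.

**Definition 1.2 (Noise Models).**

- $\mathcal H$ (arbitrary noise) consists of the distributions for which $\bar x$ is certifiably bounded and $\mathbb E[\bar\omega^k]\le L$.
- $\mathcal N\subset\mathcal H$ (certifiable NCM) also requires that $\bar\omega\bar x$ is certifiably bounded.
- $\mathcal M\subset\mathcal H$ (the linear model) also requires that $\mathbb E[\omega\mid x]=0$.

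Our lower bounds hold once $L$ exceeds a constant depending only on $k$, and they use centered covariates. The main one is the following.

**Theorem 1.3 (No Unified Estimator, Theorem 6.2 informal).** *For every $\epsilon$ there are $\mathcal D_1\in\mathcal M$ and $\mathcal D_2\in\mathcal N$ with the following property. For every $n$, every estimator has error $\Omega(\epsilon^{(1-1/k)^2})$ either on clean samples from $\mathcal D_1$ or on additively corrupted samples from $\mathcal D_2$.*

**Remark 1.4.** In $\mathcal D_2$, *every* mixed moment of the covariates and the noise factorizes. So the theorem survives if NCM is replaced by any other polynomial relaxation of independence, of any degree.

The exponent in Theorem 1.3 is attained in polynomial time, at no cost in the other two models.

**Theorem 1.5 (Best Unified Estimator, Theorem 5.1 informal).** *Given $\tilde O(d^{k/2})\cdot\mathrm{poly}(1/\epsilon)$ strongly corrupted samples, one polynomial-time estimator has error $O(\epsilon^{1-1/k})$ on $\mathcal N$, error $O(\epsilon^{(1-1/k)^2})$ on $\mathcal M$, and error $O(\epsilon^{1-2/k})$ on $\mathcal H$.*

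Theorem 1.3 describes a real loss, because the linear model by itself admits a better rate.

**Theorem 1.6 (The Linear Model Alone, Theorems 4.2 and 5.1 and Remark 6.3 informal).** *The minimax rate on $\mathcal M$ is $\Theta(\epsilon^{1-1/k})$ against either adversary. Against an additive adversary, it is attained in polynomial time.*

Against a strong adversary, efficient statistical query (SQ) algorithms cannot attain this rate.

**Theorem 1.7 (SQ Lower Bound, Theorem 6.4 informal).** *Let $m\ge k$ be even. An efficient SQ algorithm with error $o(\epsilon^{(1-1/k)(1-1/m)})$ on $\mathcal M$ against a strong adversary needs the precision of $d^{m/2+1-o(1)}$ samples.*

Taking $m=k$ gives the exponent $(1-1/k)^2$ again. Letting $m$ grow shows that no polynomial suffices for the minimax rate. For each $m$, the error in Theorem 1.7 is attainable when the covariates have $m$ certifiably bounded moments (Corollary 5.3). We leave open whether a larger polynomial sample size helps when they have only $k$.

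| Model | Adversary | Previous bound | Minimax | Polynomial time, this work |
|---|---|---|---|---|
| $\mathcal N$ | either | $1-1/k$ | $1-1/k$ | $1-1/k$ |
| $\mathcal M$ | additive | $1-2/k$ | $1-1/k$ | $1-1/k$ |
| $\mathcal M$ | strong | $1-2/k$ | $1-1/k$ | $(1-1/k)^2$ |
| $\mathcal M\cup\mathcal N$ | either | $1-2/k$ | $(1-1/k)^2$ | $(1-1/k)^2$ |

*Table 1: Exponents of $\epsilon$ in the error. The previous bounds are those of [BP21]. For $k=4$ the three values are $1/2<9/16<3/4$.*

### 1.2 Related Work

**Robust Regression.** The guarantees we know for dependent noise are governed by the moments of the product $\omega x$. This includes the efficient estimators of [BP21, ZJS20, ORT22] and the inefficient trimmed-mean estimator of Oliveira and Resende [OR23]. On $\mathcal M$ this product may have only $k/2$ bounded moments, so these results give no better than $\epsilon^{1-2/k}$. Pensia, Jog and Loh [PJL20] filter the covariates before fitting, but assume independent noise. SQ lower bounds for other questions in robust regression appear in [DKS19, DGK+26, ABCS26].

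**Reweighting.** Weighting samples by their covariates goes back to Mallows-type estimators (see [HRRS86]). Our Lemma 3.3 is the optimality condition of the log-optimal portfolio [BC88], applied to pseudo-moments. It is used as a change of density, in the spirit of Lewis [Lew78]. Robust covariance estimation under certifiable moment bounds is due to Kothari and Steurer [KS17]. We include a short proof that uses recursive preconditioning as in [CDGW19].

**Lower Bound Techniques.** Two-point arguments for contamination [CGR18] and for the cost of adaptation [BL96] are standard. Dependent variables whose mixed moments all factorize are known from the indeterminate moment problem [BS06]. Our SQ bound uses the hidden-direction method of [DKS17] and the correlation argument of [Szö09, FGR+17]. Its moment matching is related to a construction for mean estimation in [DKK+22].

## 2 Technical Overview

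**Hiding a Bias in the Tail.** Suppose the regression function differs from a linear function by $b(x)$. We can cancel $b$ by adding rare labels of size $\epsilon^{-1/k}$. If $\mathbb E|b|\lesssim\epsilon^{1-1/k}$, the added labels have total mass $\epsilon$ and bounded $k$-th moment. So a distribution that is misspecified by $\epsilon^{1-1/k}$ in $L_1$ is $\epsilon$-close to an exact linear model.

**Why the Exponents Multiply.** A bounded bias of $L_1$ norm $\beta$ can sit on an event of probability $\beta$, where the covariate has size $\beta^{-1/k}$. It then moves the least-squares hyperplane by $\beta^{1-1/k}$. Since the noise is bounded, NCM holds. With $\beta=\epsilon^{1-1/k}$, the two models explain the same data by hyperplanes that are $\epsilon^{(1-1/k)^2}$ apart.

**Creating Negatively Correlated Moments.** Outlier filters usually discard an $O(\epsilon)$-fraction of the data. In the linear model we can discard a *constant* fraction, provided the choice depends only on $x$, because this preserves $\mathbb E[\omega\mid x]=0$. One concave program finds such weights under which NCM holds for the clipped residuals.

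**Deletions.** These weights control every large residual that the algorithm sees, which suffices against an additive adversary. A strong adversary can delete the large residuals and leave only the bias $b$. We show that $b$ can be hidden from SQ algorithms.

## 3 Preliminaries

The letter $C$ and the notation $O(\cdot)$ hide constants depending only on $k$ and $L$. In Sections 3–5, $\epsilon$ is smaller than such a constant. Put
$$R=\epsilon^{-1/k},\qquad \beta=\epsilon^{1-1/k},\qquad \gamma=\epsilon^{1-2/k}.$$
Then $\epsilon R=R^{1-k}=\beta$, $\gamma^2\le\beta$, $\gamma R\le1$ and $\gamma^k\le\epsilon$. Let $\psi_T$ denote clipping to $[-T,T]$. The vector $\bar z=(\bar x,\bar\omega)$ satisfies $\mathbb E[\bar z\bar z^\top]=\mathrm{Id}$ by the normal equations.

### 3.1 SoS Background

Let $\tilde{\mathbb E}$ range over the linear functionals on degree-$k$ forms in $v$ that are nonnegative on squares and satisfy $\tilde{\mathbb E}\|v\|^k\le1$. Let $\mathcal K$ be the set of resulting polynomials $p(z)=\tilde{\mathbb E}\langle z,v\rangle^k$. The dimension will be clear from context.

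**Fact 3.1.** *The set $\mathcal K$ is convex and compact, and contains $\langle z,u\rangle^k$ whenever $\|u\|\le1$. Every $p\in\mathcal K$ satisfies the following.*

1. *$p(z)=\langle z^{\otimes k/2},Mz^{\otimes k/2}\rangle$ for some $M\succeq0$ with $\operatorname{tr}M\le1$.*
2. *If $\|B\|\le a$, then $z\mapsto a^{-k}p(Bz)$ belongs to $\mathcal K$.*
3. *$p(z+z')\le2^k(p(z)+p(z'))$.*
4. *If $z$ is certifiably bounded, then $\mathbb E\,p(z)\le L$.*

Here $M$ is the moment matrix of $\tilde{\mathbb E}$. Items 2 and 3 hold because $a^k\|v\|^k-\|B^\top v\|^k$ and $2^k(s^k+t^k)-(s+t)^k$ are sums of squares.

### 3.2 Samples and Weights

We index the samples in their order before shuffling. Let $G$ be the set of $i\le n-\lfloor\epsilon n\rfloor$ whose uncorrupted sample has $\|\bar x_i\|^2\le d/\epsilon$ and $\bar\omega_i^2\le1/\epsilon$.

We write $\mathbb E_n$ for the average over the *observed* sample. We write $\mathbb E_G$ for $\frac1n\sum_{i\in G}$, with the sample points taken *before* corruption.

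**Lemma 3.2 (Regular Samples).** *Let $\mathcal D\in\mathcal H$ and $n\ge n_0:=d^{k/2}\log(2d)\,\epsilon^{-k-4}$. Fix three values of $T\in[1,R]$. With probability at least $9/10$, the following hold for all $p\in\mathcal K$.*

- **(G1)** *$|G|\ge(1-C\epsilon)n$, $\ \|\mathbb E_G[\bar z\bar z^\top]-\mathrm{Id}\|\le C\epsilon$, and $\mathbb E_G\,p(\bar z)\le C$.*
- **(G2)** *If $\mathcal D\in\mathcal N$, then $\mathbb E_G\,p(\bar\omega\bar x)\le C$.*
- **(G3)** *If $\mathcal D\in\mathcal M$, then for each of the three values of $T$ and all $\|u\|\le2$,*
$$\Big|\mathbb E_G\Big[\frac{\bar\omega\,\psi_T(\langle\bar x,u\rangle)}{1+p(\bar x)}\Big]\Big|\le C\epsilon .$$

The proof is in Appendix A. Sections 4 and 5 condition on this event and are otherwise deterministic.

Let $I\subseteq G$ be the indices that the adversary left unchanged. Then $|I|\ge(1-C\epsilon)n$, and $I=G$ for an additive adversary. By (G1) and Hölder's inequality, any numbers $a_i\in[0,1]$ satisfy
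$$\mathbb E_G\big[a\,|\langle\bar z,u\rangle|^j\big]\le C\,(\mathbb E_G\,a)^{1-j/k}\,\|u\|^j\qquad(j=1,2).\tag{1}$$

**Lemma 3.3 (Reweighting).** *Given vectors $z_i$ and numbers $a_i,b_i\ge0$, let $p^*$ maximize $\mathbb E_n[a\log(1+b\,p(z))]$ over $\mathcal K$. Put $w_i=1/(1+b_ip^*(z_i))$. Then every unit vector $u$ satisfies*
$$\mathbb E_n[\,a\,b\,w\,\langle z,u\rangle^k]\le\mathbb E_n[\,a\,(1-w)] .$$

*Proof.* The derivative at $p^*$ toward any $p\in\mathcal K$ is nonpositive, so $\mathbb E_n[abw(p-p^*)]\le0$. Take $p=\langle\cdot,u\rangle^k$ and use $bwp^*=1-w$. ∎

We denote these weights by $\mathrm{Wt}(z;a,b)$. Computing them is a concave maximization over a spectrahedron of size $d^{O(k)}$, which the ellipsoid method solves to exponentially small error. Every use of the lemma tolerates an additive error of $\epsilon$, and we suppress numerical precision.

## 4 Coarse Estimates and an Information Theoretic Estimator

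We first reduce to nearly isotropic covariates and a short unknown vector.

**Lemma 4.1 (Coarse Estimate).** *In polynomial time one can compute a linear change of variables $(x,y)\mapsto(X,r)$ under which every uncorrupted sample satisfies*
$$X=B\bar x,\qquad r=\rho\,\bar\omega+\langle X,\Delta\rangle .$$
*Here $\|BB^\top-\mathrm{Id}\|$, $|\rho-1|$ and $\|\Delta\|$ are at most $C_0\gamma$, for a constant $C_0=C_0(k,L)$. Any estimate $\hat\Delta$ yields a hyperplane with error at most $2\|\hat\Delta-\Delta\|$.*

*Proof.* Let $z=(x,y)$ and $\Gamma=\mathbb E[zz^\top]$, so that $z=F\bar z$ with $FF^\top=\Gamma$. Given $A\succeq\Gamma/2$, define
$$w=\mathrm{Wt}(A^{-1/2}z;\,1,\,\epsilon),\qquad A'=\mathbb E_n[wzz^\top].$$
Since $\|A^{-1/2}F\|\le\sqrt2$, condition (G1) gives
$$\mathbb E_n[1-w]\le C\epsilon+\epsilon\,\mathbb E_G\,p^*(A^{-1/2}F\bar z)\le C\epsilon.$$
Lemma 3.3 then gives $\mathbb E_n[w\langle z,v\rangle^k]\le C(v^\top Av)^{k/2}$ for all $v$. By Hölder's inequality, the indices outside $I$ contribute at most $C\gamma\,v^\top Av$ to $v^\top A'v$. By (G1) and (1), those in $I$ contribute $(1\pm C\gamma)\,v^\top\Gamma v$. Hence
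$$(1-C\gamma)\Gamma\preceq A'\preceq(1+C\gamma)\Gamma+C\gamma A.\tag{2}$$

Start from $A=\mathbb E_n[zz^\top]$, which dominates $\Gamma/2$ by (1). Repeat the update until $A'\succeq A/2$. We may assume $C\gamma\le1/10$ in (2). Then $\kappa=\|\Gamma^{-1/2}A\Gamma^{-1/2}\|$ obeys $\kappa'\le1.1+\kappa/10$, and the loop stops once $\kappa\le3/2$, if not earlier. The initial $\log\kappa$ is polynomial in the input length, because $2\Gamma$ dominates the nonsingular rational matrix $\frac1n\sum_{i\in I}z_iz_i^\top$.

When the loop stops, (2) gives $A\preceq3\Gamma$. Therefore $\hat\Gamma:=A'$ lies between $(1-C\gamma)\Gamma$ and $(1+C\gamma)\Gamma$.

Let $\Theta_0=\hat\Gamma_{xx}^{-1}\hat\Gamma_{xy}$ and $\hat\sigma^2=\min_\theta(-\theta,1)^\top\hat\Gamma(-\theta,1)$, so that $\hat\sigma^2=(1\pm C\gamma)\sigma^2$. Set
$$X=\hat\Gamma_{xx}^{-1/2}x,\qquad r=\frac{y-\langle x,\Theta_0\rangle}{\hat\sigma},\qquad \Delta=\frac{\hat\Gamma_{xx}^{1/2}(\Theta-\Theta_0)}{\hat\sigma}.$$
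The bounds on $B=\hat\Gamma_{xx}^{-1/2}\Sigma^{1/2}$ and $\rho=\sigma/\hat\sigma$ are immediate. By the normal equations, every $v$ satisfies
$$|v^\top\hat\Gamma_{xx}(\Theta_0-\Theta)|=|(v,0)^\top(\hat\Gamma-\Gamma)(-\Theta,1)|\le C\gamma\sigma\|\Sigma^{1/2}v\|,$$
which bounds $\|\Delta\|$. Given $\hat\Delta$, output $\Theta_0+\hat\sigma\hat\Gamma_{xx}^{-1/2}\hat\Delta$. ∎

From now on, $u$ is a unit vector and $\xi=\langle X,u\rangle$.

**Theorem 4.2 (Minimax Rate in the Linear Model).** *Given $n\ge n_0$ strongly corrupted samples from $\mathcal D\in\mathcal M$, an inefficient estimator has error $O(\epsilon^{1-1/k})$ with probability at least $9/10$.*

*Proof.* Let $T$ be a large constant, and define
$$\Psi(u,\Delta')=\mathbb E_n\big[\psi_T(\xi)\,\psi_R(r-\langle X,\Delta'\rangle)\big].$$
Choose $\hat\Delta$ to minimize $\sup_u|\Psi(u,\Delta')|$ over $\|\Delta'\|\le C_0\gamma$.

Replacing $\mathbb E_n$ by $\mathbb E_G$ changes $\Psi$ by $O(\epsilon TR)=O(\beta)$. Removing $\psi_R$ then changes it by $O(\beta)$, since $|t-\psi_R(t)|\le t^k/R^{k-1}$. By (G3) with $p=0$,
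$$\Psi(u,\Delta')=\mathbb E_G[\psi_T(\xi)\langle X,\Delta-\Delta'\rangle]+O(\beta).$$
So the objective is $O(\beta)$ at $\Delta$, and hence also at $\hat\Delta$.

Now take $u$ in the direction of $\Delta-\hat\Delta$. We have $\xi\psi_T(\xi)\ge\xi^2-\xi^k/T^{k-2}$, so for large $T$ the main term is at least $\|\Delta-\hat\Delta\|/2$. Thus $\|\Delta-\hat\Delta\|=O(\beta)$. ∎

## 5 A Unified Estimator in Polynomial Time

The algorithm first tries to obtain negatively correlated moments by removing $O(\epsilon)$ of the mass. If that fails, it switches to weights that are a function of the covariates. The constants $C_1$ and $\lambda\ge2^k$ are fixed in the analysis.

> **Algorithm 1.**
>
> 1. Compute $(X_i,r_i)$ by Lemma 4.1, and put $s_i=1+\min(|r_i|,R)^k$.
> 2. Let $w=\mathrm{Wt}(X;\,1,\,\epsilon s)$. If $\mathbb E_n[1-w]\le C_1\epsilon$, go to Step 4.
> 3. Let $w=\mathrm{Wt}(X;\,s,\,1/\lambda)$.
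> 4. Put $\tilde w_i=w_i\mathbf 1\{|r_i|\le R\}$. Let $\tilde\Delta$ minimize $\mathbb E_n[\tilde w\,(r-\langle X,\Delta'\rangle)^2]$ over $\Delta'$.
> 5. Project $\tilde\Delta$ onto the ball of radius $C_0\gamma$, and output the corresponding hyperplane.

**Theorem 5.1.** *Algorithm 1 runs in time polynomial in $d^k$ and the input length. Given $n\ge n_0$ strongly corrupted samples from $\mathcal D$, with probability at least $9/10$ its error is*

1. *$O(\epsilon^{1-2/k})$ if $\mathcal D\in\mathcal H$,*
2. *$O(\epsilon^{1-1/k})$ if $\mathcal D\in\mathcal N$,*
3. *$O(\epsilon^{(1-1/k)^2})$ if $\mathcal D\in\mathcal M$.*

*If Step 2 is skipped, $\mathcal D\in\mathcal M$, and the adversary is additive, then the error is $O(\epsilon^{1-1/k})$.*

### 5.1 Analysis

Write $h=\langle X,\Delta\rangle$ and $e=r-h$. On $I$ we have $e=\rho\bar\omega$.

**Lemma 5.2.** *Whichever weights reach Step 4, the following hold for every unit $u$ and every $T\in[1,R]$.*

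- *(a) $\mathbb E_n[w\,s\,\xi^k]\le C$.*
- *(b) $\mathbb E_n[\tilde w\,\xi^2]\ge1/2$.*
- *(c) $\mathbb E_n[\tilde w\,|\xi e|\,\mathbf 1_{I^c}]\le C\beta$.*
- *(d) $\mathbb E_n[\tilde w\,|\xi e|\,\mathbf 1\{|\xi|>T\}]\le CT^{1-k}$.*

*Proof.* By (G1), $\mathbb E_G[r^k]\le C$. Hence at most $C\epsilon n$ indices in $I$ have $|r_i|>R$. Moreover,
$$\mathbb E_n[s]\le1+\mathbb E_G[r^k]+C\epsilon R^k\le C.$$

(a) Lemma 3.3 gives the bound $C_1$ for weights accepted in Step 2, and the bound $\lambda\,\mathbb E_n[s]$ for those of Step 3.

(b) In Step 3 we have $1-w\le p^*(X)/\lambda$. So in both cases $\mathbb E_G[1-\tilde w\mathbf 1_I]\le C\epsilon+C/\lambda$, with $C$ independent of $\lambda$. By (G1) and (1),
$$\mathbb E_n[\tilde w\xi^2]\ge1-C\gamma-C(\epsilon+1/\lambda)^{1-2/k}.$$
Fix $\lambda$ large enough that this is at least $1/2$ for all small $\epsilon$.

(c) Where $\tilde w\ne0$, both $r^k$ and $|r|$ are at most $s$. So (a) gives
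$$\mathbb E_n[\tilde w\xi^kr^k]\le C,\qquad \mathbb E_n[\tilde w\xi^k]\le C,\qquad \mathbb E_n[\tilde wh^k]\le C\gamma^k.$$
Use $|e|\le|r|+|h|$ and $|I^c|\le C\epsilon n$. Hölder's inequality bounds the left side of (c) by $C\beta+C\gamma^2\le C\beta$.

(d) The left side is at most
$$T^{1-k}\,\mathbb E_n[ws\xi^k]+T^{2-k}\,\mathbb E_n[\tilde w|\xi|^{k-1}|h|]\le CT^{1-k}(1+\gamma T),$$
and $\gamma T\le1$. ∎

*Proof of Theorem 5.1.* The ball in Step 5 contains $\Delta$. This proves item 1, and shows that projecting does not increase the distance to $\Delta$. By the normal equations and Lemma 5.2(b),
$$\|\tilde\Delta-\Delta\|\le2\sup_u|\mathbb E_n[\tilde w\,\xi e]| .$$
We bound the right side in each remaining case.

*Negatively correlated moments.* We first check that Step 2 accepts. On $I$ we have $s\le1+C\bar\omega^k+2^kh^k$. Since $\min(1,tt')\le t+t'$ for $t,t'\ge0$,
$$1-w\le\min\big(1,\epsilon s\,p^*(X)\big)\le C\epsilon\big(p^*(X)+p^*(\bar\omega X)\big)+2^kh^k .$$
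By (G1) and (G2), $\mathbb E_n[1-w]\le C\epsilon+C\gamma^k$. This is at most $C_1\epsilon$ for a suitable $C_1=C_1(k,L)$.

Now put $a=1-\tilde w\mathbf 1_I$, so that $\mathbb E_G\,a\le C\epsilon$. By Lemma 5.2(c),
$$\mathbb E_n[\tilde w\xi e]=\rho\,\mathbb E_G[\xi\bar\omega]-\rho\,\mathbb E_G[a\,\xi\bar\omega]+O(\beta).$$
The first term is $O(\epsilon)$ by (G1). The second is $O(\beta)$ by (G2) and Hölder's inequality. This proves item 2.

*Linear model, strong adversary.* Let $W\equiv1$ if Step 2 accepted, and $W(\bar x)=1/(1+p^*(B\bar x)/\lambda)$ otherwise. In both cases $W=1/(1+p)$ for some $p\in\mathcal K$, by Fact 3.1. For $i\in G$, put
$$a_i=W(\bar x_i)-\tilde w_i\mathbf 1_I(i).$$
Then $a_i\in[0,1]$ and $\mathbb E_G\,a\le C\epsilon$. By Lemma 5.2(c) and (d), followed by (G3),
$$\begin{aligned}\mathbb E_n[\tilde w\xi e]&=\rho\,\mathbb E_G[(W-a)\,\psi_T(\xi)\,\bar\omega]+O(\beta+T^{1-k})\\&=-\rho\,\mathbb E_G[a\,\psi_T(\xi)\,\bar\omega]+O(\beta+T^{1-k}).\end{aligned}\tag{3}$$
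By (1), the remaining expectation is $O(T\beta)$. Taking $T=\beta^{-1/k}$ gives the bound $O(\beta^{1-1/k})$, which is item 3.

*Linear model, additive adversary.* Here $I=G$ and the weights come from Step 3, so $a=w\,\mathbf 1\{|r|>R\}$. Where $a\neq0$ we have $s\ge1/\epsilon$, so Lemma 5.2(a) gives $\mathbb E_G[a\xi^k]\le C\epsilon$. By Hölder's inequality,
$$\mathbb E_G[a|\xi\bar\omega|]\le(\mathbb E_G\,a)^{1-2/k}\,(\mathbb E_G[a\xi^k])^{1/k}\,(\mathbb E_G[\bar\omega^k])^{1/k}\le C\beta .$$
Taking $T=R$ in (3) gives the bound $O(\beta)$. ∎

**Corollary 5.3 (More Covariate Moments).** *Let $m\ge k$ be even. Suppose $\mathcal D\in\mathcal M$ and $\bar x$ is also certifiably bounded at degree $m$. Then $d^{m/2}\log(2d)\,\epsilon^{-m-4}$ strongly corrupted samples suffice for error $O_m(\epsilon^{(1-1/k)(1-1/m)})$ in polynomial time, with probability at least $9/10$.*

*Proof.* Skip Step 2, and use the degree-$m$ version of $\mathcal K$ in Step 3. The argument of Appendix A gives $\mathbb E_G\,p(\bar x)\le C$ and (G3) for this set. Lemma 3.3 now gives $\mathbb E_n[ws\xi^m]\le C$. This implies Lemma 5.2(a), since $\xi^k\le1+\xi^m$, and it improves Lemma 5.2(d) to $CT^{1-m}$. Take $T=\beta^{-1/m}$ in the resulting version of (3). ∎

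## 6 Lower Bounds

Both lower bounds rely on completing a slightly misspecified distribution to an exact linear model.

**Lemma 6.1 (Completion).** *Let $P$ be a distribution of $(x,y)$, let $\theta\in\mathbb R^d$, and put $b(x)=\mathbb E_P[y\mid x]-\langle x,\theta\rangle$. Suppose $\mathbb E_P|b|\le\beta/10$. Then there is a measure $Q$ of mass $\alpha\le\epsilon/10$ such that $\mathcal D=(P+Q)/(1+\alpha)$ satisfies*
$$\mathbb E_{\mathcal D}[y\mid x]=\langle x,\theta\rangle,\qquad \mathbb E_{\mathcal D}(y-\langle x,\theta\rangle)^k\le\mathbb E_P(y-\langle x,\theta\rangle)^k+1 .$$
*The $x$-marginal of $\mathcal D$ has density $(1+|b|/R)/(1+\alpha)$ with respect to that of $P$.*

*Proof.* Give $Q$ the $x$-marginal $(|b(x)|/R)\,P(dx)$ and the label $y=\langle x,\theta\rangle-R\operatorname{sign}b(x)$. Its mass is $\alpha=\mathbb E_P|b|/R\le\epsilon/10$. At each $x$, its contribution to the mean residual is $-b(x)$, which cancels that of $P$. It adds $\alpha R^k\le1$ to the $k$-th moment. ∎

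### 6.1 No Unified Estimator

**Theorem 6.2 (Theorem 1.3 restated).** *For every even $k\ge4$ there are $L_0,c>0$ such that the following holds for all $L\ge L_0$ and $\epsilon\in(0,1)$. There are $\mathcal D_1\in\mathcal M$ and $\mathcal D_2\in\mathcal N$ over $\mathbb R\times\mathbb R$, with centered covariates, such that:*

1. *Under $\mathcal D_2$, $\ \mathbb E[x^i\omega^j]=\mathbb E[x^i]\,\mathbb E[\omega^j]$ for all integers $i,j\ge0$.*
2. *For every $n$ there is an additive adversary against which every estimator satisfies*
$$\Pr\nolimits_1\big[\mathrm{dist}_{\mathcal D_1}(\hat\Theta)\ge c\,\epsilon^{(1-1/k)^2}\big]+\Pr\nolimits_2\big[\mathrm{dist}_{\mathcal D_2}(\hat\Theta)\ge c\,\epsilon^{(1-1/k)^2}\big]\ge\tfrac9{10}.$$
*Here $\Pr_1$ refers to clean samples from $\mathcal D_1$, and $\Pr_2$ to corrupted samples from $\mathcal D_2$.*

*Proof.* Define $T>1$ by $T^{-k}=\beta/60$.

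*An interpolation formula.* For $j\ge0$, let $t_j=4^jT^2$ and
$$\ell_j=\prod_{i\ge0,\ i\ne j}\frac{t_i-1}{t_i-t_j}.$$
The product converges. A factor with $i<j$ has modulus at most $4^{-(j-i)}/(1-4^{-(j-i)})$. A factor with $i>j$ is at most $1/(1-4^{-(i-j)})$. Since $\prod_{i\ge1}(1-4^{-i})\ge2/3$,
$$|\ell_j|\le\tfrac94\,2^{-j(j+1)},\qquad\text{and hence}\qquad\sum_j|\ell_j|\le3.\tag{4}$$
The first bound also holds for the Lagrange coefficients that evaluate a polynomial at $1$ from the nodes $t_0,\dots,t_J$. Letting $J\to\infty$, dominated convergence gives
$$\sum_{j\ge0}\ell_j\,t_j^{\,s}=1\qquad\text{for every integer }s\ge0.\tag{5}$$

*The distribution $\mathcal D_2$.* Let $x$ be symmetric, with
$$\Pr[\,|x|=2^jT\,]=T^{-k}2^{-j}|\ell_j|\qquad(j\ge0).$$
Put the remaining mass $p_0\ge1/2$ on $|x|=1$. By (4), all moments of $x$ are finite, and $\mathbb E[x^k]\le C_k$, where $C_k$ denotes a constant depending only on $k$.

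Let $\delta=T^{1-k}/p_0$, and note that $\delta T\le1$. Let $f$ be the odd function with
$$f(1)=-\delta,\qquad f(2^jT)=\operatorname{sign}\ell_j.$$
Draw $\omega\in\{\pm1\}$ with $\mathbb E[\omega\mid x]=f(x)$, and set $y=\delta x+\omega$.

For even $i$, symmetry gives $\mathbb E[x^i\omega]=0$. For $i=2s+1$, formula (5) gives
$$\mathbb E[x^{2s+1}\omega]=-p_0\delta+T^{1-k}\sum_j\ell_jt_j^{\,s}=0 .$$
In particular, the least-squares slope is $\Theta_2=\delta$ and the noise is $\omega$. Since $\omega^2=1$, item 1 follows. In one dimension every moment bound is certifiable, and $\mathbb E[x^2]\ge1$. So $\mathcal D_2\in\mathcal N$.

*The distribution $\mathcal D_1$.* Apply Lemma 6.1 with $P=\mathcal D_2$ and $\theta=0$. The function $b(x)=\delta x+f(x)$ vanishes at $|x|=1$, and $|b|\le2^{j+1}$ at $|x|=2^jT$. So $\mathbb E|b|\le6T^{-k}=\beta/10$, as the lemma requires.

Call the completion $\mathcal D_1$. It is a linear model with $\Theta_1=0$, and its covariate is symmetric. Its moments satisfy
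$$\mathbb E[x^k]\le1+3\sum_j2^{jk}|\ell_j|\le C_k,\qquad \mathbb E[x^2]\ge1,\qquad \mathbb E[y^k]\le C_k,\qquad \mathbb E[y^2]\ge\tfrac12 .$$
Hence $\mathcal D_1\in\mathcal M$.

*Indistinguishability.* A sample from $\mathcal D_1$ comes from $Q/\alpha$ with probability $\alpha/(1+\alpha)\le\epsilon/10$, and from $\mathcal D_2$ otherwise. The adversary for $\mathcal D_2$ draws $N\sim\mathrm{Bin}(n,\alpha/(1+\alpha))$. If $N\le\epsilon n$, it replaces the last $N$ points by independent draws from $Q/\alpha$. By Markov's inequality, the shuffled sample is within total variation distance $1/10$ of $\mathcal D_1^{\otimes n}$. Therefore
$$\Pr\nolimits_1[\hat\Theta\ge\delta/2]+\Pr\nolimits_2[\hat\Theta<\delta/2]\ge9/10.$$
Both distributions have $\Sigma\ge1$ and $\sigma\le C_k$, so each of these events implies error at least $\delta/(2C_k)$. Finally, $\delta\ge(\beta/60)^{1-1/k}\ge\epsilon^{(1-1/k)^2}/60$. ∎

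**Remark 6.3.** Each model separately forces error $\Omega(\epsilon^{1-1/k})$, even against an additive adversary. Let $x$ and $\omega$ be independent uniform signs, and let $y=(\beta/10)x+\omega$. This distribution and its completion at $\theta=0$ both lie in $\mathcal M\cap\mathcal N$, and the indistinguishability argument above applies. We include this example because the independent-noise instance in [BP21] has a hypercontractivity constant that grows as $\epsilon\to0$.

### 6.2 Statistical Query Algorithms

An SQ algorithm with tolerance $\tau$ submits functions $\phi:\mathbb R^d\times\mathbb R\to[-1,1]$ and receives $\mathbb E_P[\phi]$ up to an additive error of $\tau$. Under strong corruption, $P$ may be any distribution within total variation distance $\epsilon$ of $\mathcal D$. Tolerance $\tau$ corresponds to about $\tau^{-2}$ samples.

**Theorem 6.4 (Theorem 1.7 restated).** *Let $L\ge L_0(k)$ and let $m\ge k$ be even. There are $c,\epsilon_0>0$, depending only on $k$ and $m$, such that the following holds for all $\epsilon\le\epsilon_0$, all $\eta\in(0,1)$ and all sufficiently large $d$. Suppose an SQ algorithm with tolerance $\tau=d^{-(m+2)/4+\eta}$ has error at most*
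$$c\,\epsilon^{(1-1/k)(1-1/m)}$$
*with probability at least $2/3$, for every $\mathcal D\in\mathcal M$ under strong corruption. Then it makes at least $2^{d^{\eta/(m+2)}}$ queries.*

*Proof.* Let $\varphi$ be the standard Gaussian density. For $T\ge2$, let $U$ be the uniform density on $\{T\le|t|\le2T\}$. Put
$$q=c_1T^{-m},\qquad\delta=c_2\,qT,$$
where $c_1,c_2\in(0,1]$ are small constants depending only on $m$. Note that $\delta T\le1$.

*Matching the even moments.* Let $g_0$ be the even polynomial of degree at most $m$ with
$$\int_{-1}^1g_0(t)\,t^{2s}\,dt=q\int U(t)\,t^{2s}\,dt\qquad(0\le s\le m/2).$$
The matrix of this system is a nonsingular Gram matrix depending only on $m$, and the right sides are at most $2^mc_1$. So for small $c_1$ we have $|g_0|\le\varphi(1)/2$ on $[-1,1]$. Then
$$\mu=\varphi-g_0\mathbf 1_{[-1,1]}+qU$$
is a positive, even probability density. Its first $m+1$ moments are those of $\varphi$.

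*Matching the odd moments.* Let $g_1$ be the odd polynomial of degree at most $m+1$ with
$$\int_1^2g_1(t)\,t^{2s+1}\,dt=c_2\int_{|t|<T}(t/T)^{2s}\,t^2\mu(t)\,dt\qquad(0\le s\le m/2).$$
The right sides lie in $[0,c_2]$. So for small $c_2$ we have $|g_1|\le1$ on $[1,2]$. Define
$$\nu(t)=\delta\,t\,\mu(t)\,\mathbf 1\{|t|<T\}-q\,U(t)\,g_1(t/T).$$
Then $\nu$ is odd, $|\nu|\le\mu$, and $\int t^j\nu(t)\,dt=0$ for $0\le j\le m+1$.

*The instances.* For a unit vector $v$, define $P_v$ as follows. The label $y$ is a uniform sign. Given $y$, the coordinate $t=\langle x,v\rangle$ has density $\mu+y\nu$. The component of $x$ orthogonal to $v$ is an independent standard Gaussian.

Take $\theta=\delta v$. Then $b=\nu(t)/\mu(t)-\delta t$ vanishes for $|t|<T$, and
$$\mathbb E|b|\le q+\delta\int_{|t|\ge T}|t|\,\mu(t)\,dt\le q+\delta/T\le2q.$$
Choose $T$ so that $2q=\beta/10$. For small $\epsilon$ this gives $T\ge2$ and $\delta=\Omega_m(\beta^{1-1/m})$. Let $\mathcal D_v$ be the completion of $P_v$ from Lemma 6.1. It is a linear model with hyperplane $\delta v$, and it is within total variation distance $\epsilon$ of $P_v$.

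We check that $\mathcal D_v\in\mathcal M$ with a constant independent of $m$.

- We have $|b|\le3$ for $|t|\le2T$. For $|t|>2T$, we have $|b|\le|t|$ and $\mu=\varphi$. So under $\mathcal D_v$ the variable $t$ is symmetric, with $\mathbb E[t^2]\ge1/2$ and $\mathbb E[t^j]\le C_j$ for every even $j\le m$.
- Write $x=tv+g$, where $g$ is the independent Gaussian part. The inequality $\langle x,u\rangle^k\le2^k(t^k\langle v,u\rangle^k+\langle g,u\rangle^k)$ has a sum-of-squares proof in $u$. Taking expectations and using $\Sigma\succeq\mathrm{Id}/2$ shows that $\bar x$ is certifiably bounded.
- Under $P_v$, the residual $y-\delta t$ has second moment $1+\delta^2$ and $k$-th moment at most $C_k$. So under $\mathcal D_v$ we have $\sigma^2\ge1/2$ and $\mathbb E[\omega^k]\le C_k$.

The same argument certifies $\bar x$ at degree $m$, with a constant depending on $m$. So these instances are also covered by Corollary 5.3.

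*Counting queries.* Let $P_0$ be the product of a standard Gaussian and a uniform sign, and let $F_v=dP_v/dP_0-1$. For each $y$, the function $(\mu+y\nu)/\varphi-1$ is bounded and has no Hermite component of degree at most $m+1$. Hence, in $L_2(P_0)$,
$$|\langle F_v,F_{v'}\rangle|\le\chi\,|\langle v,v'\rangle|^{m+2},$$
where $\chi=\|F_v\|^2$ does not depend on $d$.

Let $\zeta=\eta/(m+2)$. Random sampling gives a set $V$ of $\exp(\Omega(d^{2\zeta}))$ unit vectors whose pairwise inner products have modulus at most $d^{\zeta-1/2}$. Put $\kappa=d^{-(m+2)/2+\eta}$. For large $d$ we have $\tau^2\ge2\chi\kappa$.

Fix a query $\phi$, and let $S=\{v\in V:\langle\phi,F_v\rangle>\tau\}$. By Cauchy–Schwarz,
$$|S|^2\tau^2\le\Big\|\sum_{v\in S}F_v\Big\|^2\le\chi\,(|S|+|S|^2\kappa),$$
so $|S|\le1/\kappa$. The same holds for $-\phi$. Thus $\mathbb E_{P_0}[\phi]$ is a valid answer for all but $2/\kappa$ of the distributions $P_v$.

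Let the oracle give this answer whenever it is valid. Fix the algorithm's randomness, and suppose it makes at most $K$ queries. Then its output is the same for all but $2K/\kappa$ vectors $v\in V$.

For small $c$, the assumed accuracy implies $\|\hat\Theta-\delta v\|<\delta/2$. A single output satisfies this for at most one $v\in V$. Averaging over $v$ and the randomness gives $(2K/\kappa+1)/|V|\ge2/3$. Hence $K\ge2^{d^\zeta}$ for large $d$. ∎

## A Proof of Lemma 3.2

We bound each quantity in expectation. Markov's inequality and a union bound over a constant number of events then give the lemma. Sums run over $i\le n-\lfloor\epsilon n\rfloor$, and $\varsigma_i,\varsigma_{ij}$ are independent uniform signs. We use two published inequalities.

- *Matrix Bernstein* [Tro15]. Let $Z_i$ be independent, centered, symmetric $D\times D$ matrices with $\|Z_i\|\le\Lambda$ and $\|\sum_i\mathbb E Z_i^2\|\le s$. Then $\mathbb E\|\sum_iZ_i\|\le\sqrt{2s\log(2D)}+\frac13\Lambda\log(2D)$.
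- *Vector contraction* [Mau16]. If the functions $h_i:\mathbb R^2\to\mathbb R$ are $\ell$-Lipschitz, then any class of $\mathbb R^2$-valued functions $f$ satisfies $\mathbb E\sup_f\sum_i\varsigma_ih_i(f(x_i))\le\sqrt2\,\ell\;\mathbb E\sup_f\sum_{i,j}\varsigma_{ij}f_j(x_i)$.

**Truncation.** Let $\mathcal E$ be the event that $\|\bar x\|^2\le d/\epsilon$ and $\bar\omega^2\le1/\epsilon$. Since $\mathbb E\|\bar x\|^k\le Ld^{k/2}$, we have $\Pr[\mathcal E^c]\le2L\epsilon^{k/2}$. This gives the bound on $|G|$. By Hölder's inequality, all unit vectors $u,u'$ satisfy
$$\mathbb E\big[|\langle\bar z,u\rangle\langle\bar z,u'\rangle|\,\mathbf 1_{\mathcal E^c}\big]\le C\epsilon^{k/2-1}\le C\epsilon.\tag{6}$$
So the mean of $\mathbb E_G[\bar z\bar z^\top]$ is within $C\epsilon$ of the identity. Its variance in Frobenius norm is at most $\mathbb E\|\bar z\|^4/n\le Cd^2/n\le C\epsilon^2$. This gives the second part of (G1).

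**Pseudo-moments.** Let $\zeta$ be $\bar z\mathbf 1_{\mathcal E}$, or $\bar x\mathbf 1_{\mathcal E}$, or (when $\mathcal D\in\mathcal N$) $\bar\omega\bar x\mathbf 1_{\mathcal E}$. In each case $\|\zeta\|^k\le\Lambda:=(2d/\epsilon^2)^{k/2}$. By Fact 3.1, $\mathbb E\,p(\zeta)\le C$ for all $p\in\mathcal K$. Put
$$\Phi=\zeta^{\otimes k/2},\qquad H=\mathrm{Id}+\mathbb E[\Phi\Phi^\top],\qquad Y=H^{-1/2}\Phi\Phi^\top H^{-1/2}.$$
Then $\|Y\|\le\Lambda$ and $\mathbb E[Y^2]\preceq\Lambda\,\mathrm{Id}$.

With $M$ as in Fact 3.1, we have $p(\zeta)=\langle H^{1/2}MH^{1/2},Y\rangle$. The matrix $H^{1/2}MH^{1/2}$ is positive semidefinite, with trace $\operatorname{tr}M+\mathbb E\,p(\zeta)\le C$. So matrix Bernstein and $n\ge n_0$ give
$$\mathbb E\sup_{p\in\mathcal K}\Big|\frac1n\sum_i\varsigma_i\,p(\zeta_i)\Big|\le\frac Cn\,\mathbb E\Big\|\sum_i\varsigma_iY_i\Big\|\le C\epsilon^2.\tag{7}$$
Symmetrization now gives the last part of (G1), and also (G2).

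**The linear model.** If $\mathbb E[\omega\mid x]=0$, then every function averaged in (G3) has mean zero. After multiplication by $\mathbf 1_{\mathcal E}$, its mean is $O(\epsilon)$ by (6). The class of these functions is closed under negation, through $u\mapsto-u$.

The map
$$(s,t)\mapsto\bar\omega_i\mathbf 1_{\mathcal E_i}\,\psi_T(s)/(1+|t|)$$
is $(2/\epsilon)$-Lipschitz. Symmetrize, and apply vector contraction to $f=(\langle\zeta,u\rangle,p(\zeta))$ with $\zeta=\bar x\mathbf 1_{\mathcal E}$. By (7), the expected uniform deviation from the mean is at most $(C/\epsilon)(\sqrt{d/n}+\epsilon^2)\le C\epsilon$. This proves (G3). ∎
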